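\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\emax}{\|e\|_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{How Much Ill-Conditioning Can a Network Tolerate in\\
Distributed Hard Thresholding Pursuit?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed hard thresholding pursuit (DHTP) lets the nodes of a network average
their local estimates of a sparse signal. Zaki, Mitra, Rasmussen and Chatterjee
proved that it converges on every network when the restricted isometry constant
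$\delta$ is below $1/3$. A single node can handle every $\delta<1$ by
overestimating the sparsity level. We show that estimate exchange takes this
ability away, and we determine the loss for every network matrix $H$. With
unlimited overestimation and a damped step, the critical value of $1-\delta$
equals an explicit spectral quantity $\tau(H)$, up to absolute constants. This
quantity vanishes exactly when the network has no directed cycle. In our
counterexamples each node, working alone, finds the signal in two iterations,
while the network never finds it. For the original unit step, the threshold over
all networks lies between $1/\sqrt2$ and $3/4$.
\end{abstract}

\section{Introduction}
A sparse vector $x\in\mathbb R^N$ is to be learned by $L$ nodes. Node $l$ holds
a matrix $A_l\in\mathbb R^{M_l\times N}$ and the data
\begin{equation}
y_l=A_lx+e_l,
\end{equation}
where $e_l$ is noise. The entry $h_{lr}$ of the network matrix $H$ is the weight
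that node $l$ gives to node $r$. In distributed hard thresholding pursuit (DHTP),
each node selects a support, fits its data on that support by least squares,
averages the fit with those of its neighbors, and prunes the average.

Zaki, Mitra, Rasmussen and Chatterjee \cite{ZMRC} proved that DHTP recovers
$s$-sparse signals on every right stochastic network, provided that the
restricted isometry constant (RIC) of every $A_l$ satisfies $\delta_{3s}<1/3$.
This confines the restricted condition number $\kappa=(1+\delta)/(1-\delta)$ to
values below $2$. Their experiments also favor overestimating the sparsity level
to underestimating it. For a single node, overestimation is the standard remedy
for a large condition number: with an assumed sparsity level $K$ of order
$\kappa^2s$ and a damped step, hard thresholding pursuit (HTP) works for every
finite $\kappa$ \cite{JTK,YLZ}.

We ask how far the constant $1/3$ can be raised on a given network when $K$ may
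be as large as we like. The answer depends on $H$, although the condition of
\cite{ZMRC} does not.

\subsection{Literature survey}
HTP is due to Foucart \cite{Fou}, who proved recovery for
$\delta_{3s}<1/\sqrt3$. DHTP originates in the work of Chouvardas et al.\
\cite{CMKT} and was analyzed in \cite{ZMRC}. A related network greedy pursuit
has the guarantee $\delta_{3s}<0.362$ \cite{NGP}. Federated gradient matching
pursuit \cite{JNQ} also averages local least-squares fits, and its analysis needs
a restricted condition number below an absolute constant.

The situation is different without the least-squares step. Mukhopadhyay and
Chakraborty \cite{MC} bound the error of diffusion versions of iterative hard
thresholding by a recursion with a nonnegative matrix. Tong et al.\ \cite{TLZB}
show that federated iterative hard thresholding tolerates every condition number
when $K/s$ is large. Results of this kind use the fact that thresholding is then
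nearly nonexpansive \cite{SL}. Lower bounds for single-node thresholding methods,
such as \cite{LB}, show that $K/s$ must grow with $\kappa$. We know of no earlier
obstruction for DHTP that holds for all $K$, and of no earlier necessary
condition in terms of the network weights.

Our convergence proof starts from a descent estimate in the style of
\cite{JTK,YLZ} and ends with a small-gain argument of the kind used for
interconnected systems \cite{DRW}. The counterexamples are in the spirit of the
known fact that switching among stable systems can destroy stability \cite{Lib}.

\subsection{Contributions}
\begin{enumerate}
\item We define a spectral quantity $\tau(H)$. We prove that DHTP with step $1/4$
and large $K/s$ converges, robustly to noise, if $1-\delta>64\,\tau(H)$.
\item We prove a converse for every $H$. If $1-\delta<2^{-12}\tau(H)$, then DHTP
can fail for every $K$ and every step of at least $1/4$, including the unit step
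of \cite{ZMRC}. In these examples every node would succeed alone.
\item If every node gives total weight at least $\epsilon$ to other nodes, we
obtain failure for $1-\delta<\epsilon/28$ and every positive step size.
\item For the unit step, overestimation extends the guarantee on all networks to
$\delta_{3K}<1/\sqrt2$. A ring of nine nodes shows that it cannot be extended to
$3/4$, whatever the order of the RIC.
\end{enumerate}

\subsection{Notation}
We write $x(j)$ for an entry of $x$. The vector $x_T$ agrees with $x$ on $T$ and
is zero elsewhere. The set $\supp(g,K)$ consists of $K$ indices at which $g$ is
largest in magnitude, with ties broken arbitrarily. The symbols $\one$ and
$\one_j$ denote the all-ones vector and the $j$th coordinate vector. Norms are
Euclidean or spectral, and $\rho$ is the spectral radius. We put
$\emax=\max_l\|e_l\|$. The RIC $\delta_j$ is the least $\delta$ such that
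$(1-\delta)\|u\|^2\le\|A_lu\|^2\le(1+\delta)\|u\|^2$ for all $l$ and all $u$ with
at most $j$ nonzero entries.

\section{DHTP Algorithm and Theoretical Analysis}
Algorithm~\ref{alg} is DHTP with assumed sparsity level $K$ and step size $\mu$.
The theorems of \cite{ZMRC} concern $K=s$ and $\mu=1$. Using $\mu=1/4$ is the
same as running the unit-step algorithm on the data $(y_l/2,A_l/2)$. The choice
$H=I$ gives standalone HTP. We call the vector thresholded in Step~1 the
\emph{proxy}.

\begin{algorithm}[h]
\caption{DHTP at node $l$}\label{alg}
Start from $\hat x_{l,0}=0$. For $k=1,2,\dots$:
\begin{algorithmic}[1]
\State $\tilde T_{l,k}\gets
 \supp\big(\hat x_{l,k-1}+\mu A_l^\top(y_l-A_l\hat x_{l,k-1}),K\big)$
\State $\tilde x_{l,k}\gets$ the minimizer of $\|y_l-A_lu\|$ over vectors $u$
 supported in $\tilde T_{l,k}$
\State $\check x_{l,k}\gets\sum_r h_{lr}\tilde x_{r,k}$
\State $\hat T_{l,k}\gets\supp(\check x_{l,k},K)$
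\State $\hat x_{l,k}\gets(\check x_{l,k})_{\hat T_{l,k}}$
\end{algorithmic}
\end{algorithm}

\begin{assumption}
The entries of $H$ are nonnegative and each row sums to one.
\end{assumption}
\begin{assumption}
The support $S$ of $x$ satisfies $|S|\le s\le K\le N$.
\end{assumption}

Let $\epsilon_l=1-h_{ll}$ be the weight that node $l$ gives to other nodes, and
let $\epsilon_{\min}$ and $\epsilon_{\max}$ be its extreme values. For $t>0$,
define the $L\times L$ matrix $\Gamma(t)$ by
\begin{equation}
\Gamma_{ll}(t)=0,\qquad
\Gamma_{lr}(t)=\frac{h_{lr}}{\sqrt{t(t+\epsilon_l)}}\quad(r\ne l).
\end{equation}
The \emph{feedback index} of the network is
\begin{equation}
\tau(H)=\inf\{t>0:\rho(\Gamma(t))<1\}.
\end{equation}
By a cycle we mean a directed cycle through at least two nodes. If there is no
cycle, then $\Gamma(t)$ is nilpotent and $\tau(H)=0$. Otherwise
$\rho(\Gamma(t))$ is positive and continuous. It decreases strictly from $\infty$
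to $0$, since $\Gamma(t')\le\sqrt{t/t'}\,\Gamma(t)$ entrywise for $t'>t$. In that
case $\tau(H)>0$ and $\rho(\Gamma(\tau(H)))=1$. The $l$th row of $\Gamma(t)$ sums
to $\epsilon_l/\sqrt{t(t+\epsilon_l)}$, and the spectral radius lies between the
extreme row sums. Hence
\begin{equation}\label{eq:rows}
\tfrac{\sqrt5-1}{2}\,\epsilon_{\min}\le\tau(H)
\le\tfrac{\sqrt5-1}{2}\,\epsilon_{\max}<0.62 .
\end{equation}

We measure progress by the quality of the selected supports. Put
\[
\xi_{l,k}=\tfrac12\min\{\|A_l(x-u)\|:\ u\text{ is supported in }\tilde T_{l,k}\}.
\]

\begin{theorem}[Recurrence inequality]\label{thm:rec}
Let $\mu=1/4$, $\delta_{4K}\le\delta<1$, $\sigma=(1-\delta)/4$ and
$K\ge64s/\sigma^2$. For all $l$ and all $k\ge1$,
\[
\Big(1+\frac\sigma4\Big)\xi_{l,k+1}^2\le
\Big(h_{ll}^2+\frac\sigma8\Big)\xi_{l,k}^2
+\frac{12}{\sigma}\Big(\sum_{r\ne l}h_{lr}\xi_{r,k}\Big)^2
+\frac{25}{\sigma}\emax^2 .
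\]
\end{theorem}

In steady state, this inequality allows node $l$ to amplify the error it receives
by a factor of order $1/\sqrt{\sigma(\sigma+\epsilon_l)}$. That is the origin of
the matrix $\Gamma$.

\begin{theorem}[Convergence]\label{thm:conv}
In the setting of Theorem~\ref{thm:rec}, suppose that $1-\delta>64\,\tau(H)$. Let
$P$ be the largest entry of $(I-\Gamma(\sigma/16))^{-1}\one$. For all $l$ and all
$k\ge1$,
\[
\|x-\hat x_{l,k}\|\le\frac{2P}{\sqrt\sigma}
\left[\Big(1-\frac{\sigma}{16}\Big)^{(k-1)/2}\|x\|+\frac{21}{\sigma}\emax\right].
\]
Without noise, all estimates equal $x$ after finitely many iterations.
\end{theorem}

The converse results establish failure in the following strong sense.

\begin{definition}\label{def:fail}
The pair $(H,\mu)$ \emph{fails at} $(\delta,s)$ if there are a signal $x$ with
exactly $s$ nonzero entries, a vector $v\ne0$ and a node $l$ with the following
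property. For every $K\ge s$, after $x$ and $v$ are padded with zeros, there are
matrices with $\max_r\|A_r^\top A_r-I\|\le\delta$ such that, without noise and
however ties are broken,
\begin{enumerate}
\item DHTP on $H$ has $\hat x_{l,k}=x-v$ for all $k\ge1$;
\item standalone HTP with the same $K$ and $\mu$ returns $x$ at every node from
the second iteration on.
\end{enumerate}
\end{definition}

Thus the RICs of all orders are at most $\delta$, and the relative error does not
decrease as $K$ grows.

\begin{theorem}[Failure on every network with a cycle]\label{thm:fail}
Let $\tau(H)>0$, $\mu>0$ and $\bar\mu=\min\{\mu,1/4\}$. Then $(H,\mu)$ fails at
$(\delta,s)$ whenever $0<1-\delta<\bar\mu^2\tau(H)/256$ and $s\ge2L+2$.
\end{theorem}

Say that $(H,\mu)$ \emph{tolerates} $\delta\in[0,1)$ if for every $s$ there is a
$K\ge s$ such that noiseless DHTP converges to $x$ at all nodes, for all
$s$-sparse $x$ and all matrices with $\delta_{4K}\le\delta$. Let
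$\delta^*(H,\mu)$ be the supremum of the tolerated values. The value $\delta=0$
is always tolerated. Theorems~\ref{thm:conv} and~\ref{thm:fail} give our main
result.

\begin{corollary}\label{cor}
For every right stochastic matrix $H$, of any size,
\[
2^{-12}\,\tau(H)\ \le\ 1-\delta^*(H,\tfrac14)\ \le\ 64\,\tau(H).
\]
The first inequality remains true for every $\mu\ge1/4$. There is a step size for
which every $\delta<1$ is tolerated if and only if the network has no cycle.
\end{corollary}

In other words, the critical restricted condition number is $\Theta(1/\tau(H))$.
The proofs are in Section~\ref{sec:proofs}.

\subsection{Similarities and differences between DHTP and HTP}
\begin{enumerate}
\item On an acyclic network, DHTP inherits the single-node guarantee of
\cite{JTK,YLZ}: every finite $\kappa$ is allowed, with $K=O(\kappa^2s)$.
\item One cycle, however small its weights, makes the critical condition number
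finite. This covers every undirected network with at least one link.
\item The obstruction needs the least-squares step. If Step~2 simply keeps the
$K$ largest entries of the proxy and $\mu=1$, the proof of
Theorem~\ref{thm:unit} below gives the contraction factor
$(1+\sqrt{s/K})^2\delta_{3K}$ on every network, in agreement with \cite{TLZB}.
So exchange and refitting are each compatible with all $\delta<1$, but their
combination is not.
\end{enumerate}

\section{Results for Particular Networks}

\subsection{Networks in which every node listens to another}
If every node has self-weight $1-\epsilon$, then \eqref{eq:rows} gives
$\tau(H)=\frac{\sqrt5-1}{2}\epsilon$. The critical condition number is then
$\Theta(1/\epsilon)$, regardless of the size, degrees or spectral gap of the
network. The next theorem shows that no step size, however small, improves this
order.

\begin{theorem}[Failure for every step size]\label{thm:step}
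Let $0<1-\delta<\epsilon_{\min}/28$ and $s\ge L+3$. Then $(H,\mu)$ fails at
$(\delta,s)$ for every $\mu>0$. Moreover, for each $K\ge s$ there are one
noiseless instance with all RICs at most $\delta$ and a finite set $F$ with the
following property. For any node- and time-dependent steps
$\mu_{l,k}\in(0,\infty)\setminus F$, a fixed nonzero entry of $x$ is estimated as
zero by every node at every iteration.
\end{theorem}

For example, the two network matrices printed in \cite{ZMRC} have
$\epsilon_{\min}=0.63$ and $0.32$, so the theorem applies to both at
$\delta=0.99$.

\subsection{A star}
Join a hub to $n$ leaves with weight $1/n$ in both directions, and put the
remaining weight on the diagonal. The equation $\rho(\Gamma(\tau))=1$ becomes
$\tau^2(\tau+1)(\tau+1/n)=n^{-2}$, so $\tau\sim n^{-2/3}$. The critical condition
number is $\Theta(n^{2/3})$. Neither bound in \eqref{eq:rows} has the right order
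here.

\subsection{The worst network for the unit step}
\begin{theorem}[Unit step]\label{thm:unit}
Let $\mu=1$.
\begin{enumerate}
\item If there is no noise and $\delta_{3K}\le\delta<1$, then on every network
\[
\max_l\|x-\hat x_{l,k}\|\le
\bigg(\frac{(1+\sqrt{s/K})^2\,\delta}{\sqrt{1-\delta^2}}\bigg)^{k}\|x\|.
\]
\item Let $H$ be the directed ring with $h_{l,l+1}=1$ for $l\in\mathbb Z_9$. Then
$(H,1)$ fails at $(3/4,s)$ for every $s\ge10$.
\end{enumerate}
Consequently $1/\sqrt2\le\inf_H\delta^*(H,1)\le3/4$.
\end{theorem}

For example, $\delta_{3K}\le0.6$ suffices when $K\ge42s$. In terms of the
condition number, the limit lies between $3+2\sqrt2\approx5.83$ and $7$. The ring
matrix is doubly stochastic, so restricting to such matrices does not remove the
limit.

\section{Conclusion}
Overestimating the sparsity level frees a single node from any bound on the
condition number. On a network it does so only up to a condition number of order
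$1/\tau(H)$. Beyond that point, exchanging estimates can prevent a recovery that
every node would achieve alone. These are worst-case statements, and they are
consistent with the gains observed in the simulations of \cite{ZMRC}. We have not
optimized the constants in Corollary~\ref{cor}, and the exact value of
$\inf_H\delta^*(H,1)$ remains open.

\section{Details of Theoretical Proofs}\label{sec:proofs}

\subsection{Useful Lemmas}
Put $\theta=\sqrt{s/K}$. The first lemma collects standard facts on thresholding
(compare \cite{JTK,SL}).

\begin{lemma}\label{lem:thr}
Let $g\in\mathbb R^N$.
\begin{enumerate}
\item If $T=\supp(g,K)$, then $\|g_{S\setminus T}\|\le\theta\|(g-x)_{T\setminus S}\|$
and $\|x-g_T\|\le(1+\theta)\|(x-g)_{S\cup T}\|$.
\item If $g$ is supported in $S\cup T$ for some set $T$ of size $K$, then $g$ is
within distance $\theta\|g-x\|$ of a $K$-sparse vector.
\end{enumerate}
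\end{lemma}

\emph{Proof.} Let $j=|S\setminus T|$. Both parts are trivial if $j=0$. Otherwise
$|T\setminus S|\ge K-s+j$, and $j/(K-s+j)\le s/K$ because $(s-j)(K-s)\ge0$. Hence
the $j$ entries of $g$ of smallest magnitude in $T\setminus S$ have norm at most
$\theta\|g_{T\setminus S}\|=\theta\|(g-x)_{T\setminus S}\|$. Deleting them proves
part~2. In part~1 they dominate the $j$ entries in $S\setminus T$, which gives
the first inequality. The second follows from
$x-g_T=(x-g)_{S\cup T}+g_{S\setminus T}$. \done

\medskip
The second lemma reduces failure for all $K$ to a finite problem that does not
involve $K$.

\begin{definition}
A \emph{trap} of dimension $n$ for $(H,\mu)$ consists of a vector
$x^\circ\in\mathbb R^n$ with no zero entry, a nonempty set $U$ of nodes with
$h_{lr}=0$ whenever $l\notin U$ and $r\in U$, and for each $l\in U$ an index
$i_l$, a vector $z_l\in\mathbb R^n$ and a symmetric $n\times n$ matrix $Q_l$.
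With $v_l=\sum_{r\in U}h_{lr}z_r$, we require for each $l\in U$ that
\begin{itemize}
\item[(T1)] $z_l$ agrees with $x^\circ$ at $i_l$ and nowhere else, and $Q_lz_l$
is a multiple of $\one_{i_l}$;
\item[(T2)] $x^\circ-v_l+\mu Q_lv_l$ vanishes at $i_l$;
\item[(T3)] $z_l$ has at least three nonzero entries, and $v_l$ is not a multiple
of $z_l$.
\end{itemize}
\end{definition}

By (T1), $z_l$ is the least-squares error of a node with Gram matrix $Q_l$ that
omits index $i_l$. By (T2), the proxy computed after averaging vanishes at the
same index.

\begin{lemma}\label{lem:trap}
If $(H,\mu)$ has a trap of dimension $n$ with
$\max_{l\in U}\|Q_l-I\|<\delta<1$, then $(H,\mu)$ fails at $(\delta,s)$ for every
$s\ge n+1$.
\end{lemma}

\emph{Proof.} Appending a coordinate on which $x^\circ=1$, all $z_l$ vanish and
all $Q_l$ act as the identity preserves the trap. So assume $n=s-1$. Given
$K\ge s$, we use the $K+1$ coordinates $0,1,\dots,K$, with the trap on
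$1,\dots,n$. Extend its vectors by zero and its matrices by the identity. We will
perturb each $Q_l$ so that the trap is entered from the zero initialization and
no tie occurs in Step~1 at the nodes of $U$.

For each $l\in U$, use (T3) to choose $d_l\perp z_l$, supported in
$\{1,\dots,n\}$, with $d_l(i_l)=-(Q_lx^\circ)(i_l)$. Choose $\beta>0$ so large
that, for all $l\in U$,
\begin{equation}\label{eq:beta}
\|Q_l-I\|+\|d_l\|/\beta<\delta,\qquad
\beta^2>|\ip{d_l}{x^\circ}|+\mu|\ip{d_l}{v_l}| .
\end{equation}
Set $x=x^\circ+\beta\one_0$. This signal has $s$ nonzero entries, which do not
depend on $K$.

Fix $l\in U$ and drop the subscript. Since $z$ has at least two nonzero entries
outside $\{0,i\}$, there is a vector $\zeta\perp z$ that vanishes at $0$ and $i$
and nowhere else. By (T3) there is also a vector $\psi\perp z$ with
$\ip{\psi}{v}=1$ and $\psi(0)=0$. The symmetric matrix
\[
\Delta=\zeta\psi^\top+\psi\zeta^\top-\ip{\zeta}{v}\psi\psi^\top
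\]
satisfies $\Delta z=\Delta\one_0=0$ and $\Delta v=\zeta$. For $\lambda>0$ put
\[
d'=d+\lambda(\zeta-\Delta x^\circ),\qquad
Q'=Q+\lambda\Delta+\beta^{-1}\big(d'\one_0^\top+\one_0{d'}^\top\big).
\]
Then $d'$ is orthogonal to $z$ and to $\one_0$. Direct multiplication gives
$Q'z=Qz$ and
\begin{align}
Q'x&=(Qx^\circ+d)+\lambda\zeta
 +\big(\beta+\ip{d'}{x^\circ}/\beta\big)\one_0,\label{eq:p1}\\
x-v+\mu Q'v&=(x^\circ-v+\mu Qv)+\mu\lambda\zeta
 +\big(\beta+\mu\ip{d'}{v}/\beta\big)\one_0.\label{eq:p2}
\end{align}
Both vectors vanish at $i$, by the choice of $d$ and by (T2). For all small
$\lambda>0$ they vanish nowhere else and $\|Q'-I\|\le\delta$, by \eqref{eq:beta}
and the choice of $\zeta$. Fix such a $\lambda$ and let $A_l=(Q')^{1/2}$. For
$l\notin U$ let $A_l=I$.

Now run DHTP. A node outside $U$ has first proxy $\mu x$ and listens only to
nodes outside $U$. All its estimates for $k\ge1$ therefore equal $x$. At $l\in U$
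the first proxy is $\mu$ times \eqref{eq:p1}, so the selected set is
$T_l=\{0,\dots,K\}\setminus\{i_l\}$. By (T1), $x-z_l$ is supported in $T_l$ and
satisfies the normal equations there. Hence $\tilde x_{l,1}=x-z_l$. The average
is $x-v_l$, which is $s$-sparse and so is unchanged by pruning. The next proxy is
\eqref{eq:p2}, which selects $T_l$ again. By induction, $\hat x_{l,k}=x-v_l$ for
all $k\ge1$, and $v_l\ne0$ by (T3).

If node $l\in U$ runs alone, its first estimate is $x-z_l$ and its second proxy
is $x-z_l+\mu Q_lz_l$. By (T1) and the invertibility of $Q_l$, this proxy has
support exactly $S$. The selected set contains $S$, so the estimate equals $x$
from then on. \done

\medskip
\emph{Remark.} The examples can be made underdetermined. For any larger $N$,
replace $A_l$ by the block diagonal matrix $\mathrm{diag}(A_l,B)$, where $B$ has
RIC of order $4K$ at most $\delta$. Such a $B$ exists with
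$O(\delta^{-2}K\log N)$ rows \cite[Ch.~9]{FR}. Then $\delta_{4K}\le\delta$, the
proxies vanish on the new coordinates, and the iterates are unchanged.

\subsection{Proof of Theorem~\ref{thm:rec}}
Let $x-z_{r,k}$ be the least-squares fit of the noiseless data $A_rx$ on
$\tilde T_{r,k}$. Then $\xi_{r,k}=\frac12\|A_rz_{r,k}\|$, and
\begin{equation}\label{eq:ls}
\tilde x_{r,k}=x-z_{r,k}+w_{r,k},\qquad
\|z_{r,k}\|\le\frac{\xi_{r,k}}{\sqrt\sigma},\qquad
\|w_{r,k}\|\le\frac{\emax}{2\sqrt\sigma},
\end{equation}
where $w_{r,k}$ is the least-squares fit of $e_r$ on $\tilde T_{r,k}$.

Fix $l$ and $k$. Write $h=h_{ll}$, $z=z_{l,k}$, $\xi=\xi_{l,k}$,
$\xi_+=\xi_{l,k+1}$, $u=\hat x_{l,k}$ and $v=x-u$. Let $T_0=\tilde T_{l,k}$,
$R=\hat T_{l,k}$ and $T=\tilde T_{l,k+1}$. In the first two parts of the proof we
restrict all vectors and matrices to $S\cup T_0\cup R\cup T$, which has at most
$4K$ elements. On this set, $G=\frac14A_l^\top A_l$ satisfies
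$\sigma I\preceq G\preceq\frac12I$, and the norm $\nu$ of
$\eta=\frac14A_l^\top e_l$ satisfies $\nu^2\le\emax^2/8$. Write
$\|a\|_G^2=\ip{a}{Ga}$.

Put $q=Gv$ and $\gamma=\|q_{S\cup R\cup T}\|$. The proxy is
$g=u+q+\eta=x-(I-G)v+\eta$. Since $v$ is supported in $S\cup R$, we have
$\sigma\|v\|^2\le\|v\|_G^2\le\gamma\|v\|$. Therefore
\begin{equation}\label{eq:pl}
\|v\|\le\gamma/\sigma,\qquad \sigma\|v\|_G^2\le\gamma^2 .
\end{equation}

\emph{Selection and fitting.} Let $X=R\setminus T$ and $d=2q_T-u_X$. The vector
$u+d$ is supported in $T$, so
\begin{align*}
\xi_+^2\le\|v-d\|_G^2
&\le\|v\|_G^2-2\ip{q}{d}+\tfrac12\|d\|^2\\
&=\|v\|_G^2-2\|q_T\|^2+2\ip{q_X}{u_X}+\tfrac12\|u_X\|^2\\
&\le\|v\|_G^2-2\|q_T\|^2-\|q_X\|^2+\|(u+q)_X\|^2 .
\end{align*}
The sets $X$ and $T\setminus R$ have equal size, so
$\|g_X\|\le\|g_{T\setminus R}\|$. They are disjoint, and $u$ vanishes on
$T\setminus R$. Hence $\|(u+q)_X\|\le\|q_T\|+\sqrt2\nu$, and
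\[
\xi_+^2\le\|v\|_G^2-\|q_{R\cup T}\|^2+2\sqrt2\,\gamma\nu+2\nu^2 .
\]
On $Y=S\setminus(R\cup T)$ we have $q=g-\eta$. By Lemma~\ref{lem:thr},
\eqref{eq:pl} and $\theta\le\sigma/8$,
\[
\|q_Y\|\le\theta(\|v\|+\nu)+\nu\le\gamma/8+2\nu .
\]
Substitute $\|q_{R\cup T}\|^2=\gamma^2-\|q_Y\|^2$ and use
$(2\sqrt2+\frac12)\gamma\nu\le\frac{15}{64}\gamma^2+12\nu^2$. This gives
\begin{equation}\label{eq:descent}
\xi_+^2\le\|v\|_G^2-\tfrac34\gamma^2+18\nu^2 .
\end{equation}

\emph{Effect of the exchange.} Write $v=hz+f$. Split $f=f_0+f_1$ with
$f_0=f_{T_0}$, so that $f_1$ is supported in $S\cup R$. The normal equations give
$(Gz)_{T_0}=0$. Using also $hGz=q-Gf$, we obtain
\begin{align}
\|v\|_G^2&=h^2\xi^2+2\ip{q-Gf}{f_1}+\|f\|_G^2\nonumber\\
&=h^2\xi^2+2\ip{q}{f_1}+\|f_0\|_G^2-\|f_1\|_G^2
\ \le\ h^2\xi^2+\tfrac12\gamma^2+2\|f\|^2 .\label{eq:cross}
\end{align}
By \eqref{eq:pl} and \eqref{eq:descent}, $\gamma^2\ge\sigma(\xi_+^2-18\nu^2)$.
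Insert \eqref{eq:cross} into \eqref{eq:descent} and apply this bound to the
remaining term $-\gamma^2/4$. As $\sigma\le1/4$, the result is
\begin{equation}\label{eq:node}
(1+\sigma/4)\,\xi_+^2\le h^2\xi^2+2\|f\|^2+20\nu^2 .
\end{equation}

\emph{Averaging and pruning.} We now work in $\mathbb R^N$. By \eqref{eq:ls},
\[
\check x_{l,k}=(x-hz)-\phi,\qquad
\phi=\sum_{r\ne l}h_{lr}z_{r,k}-\sum_rh_{lr}w_{r,k}.
\]
Thus $f=\phi+(\check x_{l,k}-u)$. The vector $x-hz$ is supported in $S\cup T_0$,
so by Lemma~\ref{lem:thr} it is within $\theta\|z\|$ of a $K$-sparse vector.
Since $u$ is a nearest $K$-sparse vector to $\check x_{l,k}$, we get
$\|\check x_{l,k}-u\|\le\|\phi\|+\theta\|z\|$. Hence
\[
\|f\|\le2\|\phi\|+\theta\|z\|\le
\frac{2}{\sqrt\sigma}\sum_{r\ne l}h_{lr}\xi_{r,k}
+\frac{\sqrt\sigma}{8}\,\xi+\frac{\emax}{\sqrt\sigma}.
\]
Square this using $(a+b+c)^2\le\frac32a^2+4b^2+12c^2$ and substitute into
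\eqref{eq:node}. Since $20\nu^2\le\emax^2/\sigma$, the theorem follows. \done

\subsection{Proof of Theorem~\ref{thm:conv}}
Let $t=\sigma/16=(1-\delta)/64$. Then $t>\tau(H)$, so $\rho(\Gamma(t))<1$. The
vector $\pi=\sum_{j\ge0}\Gamma(t)^j\one$ has entries in $[1,P]$ and satisfies
$\Gamma(t)\pi\le\pi$. That is,
\[
\Big(\sum_{r\ne l}h_{lr}\pi_r\Big)^2\le t(t+\epsilon_l)\,\pi_l^2 .
\]
Put $m_k=\max_l\xi_{l,k}/\pi_l$. Because $h_{ll}^2\le1-\epsilon_l$,
\[
h_{ll}^2+\frac\sigma8+\frac{12}{\sigma}\,t(t+\epsilon_l)
\le1+\frac{11\sigma}{64}
\le\Big(1+\frac\sigma4\Big)\Big(1-\frac{\sigma}{16}\Big).
\]
Theorem~\ref{thm:rec} now gives
$m_{k+1}^2\le(1-\sigma/16)m_k^2+25\emax^2/\sigma$. Also
$m_1\le\frac12\max_l\|A_lx\|\le\|x\|$. Therefore
\[
m_k\le(1-\sigma/16)^{(k-1)/2}\|x\|+20\emax/\sigma .
\]
By Lemma~\ref{lem:thr} and \eqref{eq:ls},
\[
\|x-\hat x_{l,k}\|\le2\|x-\check x_{l,k}\|
\le\frac{2}{\sqrt\sigma}\Big(Pm_k+\frac{\emax}{2}\Big),
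\]
which implies the stated bound. Without noise, $\xi_{l,k}\to0$. This quantity
depends only on the set $\tilde T_{l,k}$, so it takes finitely many values and is
eventually zero at every node. From then on all estimates equal $x$. \done

\subsection{Proof of Theorem~\ref{thm:fail}}
Write $\tau=\tau(H)$. The nonnegative matrix $\Gamma(\tau)$ has spectral radius
one. By the Perron--Frobenius theorem it fixes a nonzero vector $\pi\ge0$, so
\begin{equation}\label{eq:perron}
\sum_{r\ne l}h_{lr}\pi_r=\sqrt{\tau(\tau+\epsilon_l)}\;\pi_l
\quad\text{for all }l.
\end{equation}
Let $U=\{l:\pi_l>0\}$. By \eqref{eq:perron}, $h_{lr}=0$ for $l\notin U$ and
$r\in U$. Set
\[
C=\frac{4}{\bar\mu}\ge16,\qquad
\alpha=\frac{\tau}{16C^2}=\frac{\bar\mu^2\tau}{256},\qquad
b_l=C\sqrt{\frac{\tau+\epsilon_l}{\tau}},\qquad a_l=\frac{\pi_l}{b_l}.
\]
The trap has one shared coordinate $c$ and two private coordinates $i_l,j_l$ for
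each $l\in U$. Its dimension is at most $2L+1$. Let $x^\circ(i_l)=a_l$, and let
$x^\circ$ equal $-1$ at the other coordinates. Let $z_l$ equal
$(a_l,\pi_l,\pi_l)$ on the coordinates $(i_l,c,j_l)$ and zero elsewhere. The
matrix $Q_l$ will be a $3\times3$ block on these coordinates and the identity
elsewhere.

Fix $l\in U$, drop the subscript, write $h=h_{ll}$, and restrict to these three
coordinates. By \eqref{eq:perron},
\[
z=a\,(1,b,b),\qquad v=hz+(0,\phi,0),\qquad \phi=C(\tau+\epsilon)\,a>0 .
\]
This proves (T3). Define
\begin{gather*}
m=\alpha a(1+3b^2),\qquad
\omega=\frac{2(hm+\epsilon a/\mu)}{\phi}-6\alpha b,\\
p=(3b,-1,-1),\qquad w=\Big(\omega,\,-\frac12,\,\frac12-\frac\omega b\Big),\qquad
Q=\alpha(I+pp^\top)+ww^\top .
\end{gather*}
We have $\ip{p}{z}=ab$ and $\ip{w}{z}=0$. Hence $Qz=(m,0,0)$, and (T1) holds.
Next, $Q_{12}=-3\alpha b-\omega/2=-(hm+\epsilon a/\mu)/\phi$. The entry in (T2)
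is therefore
\[
a-ha+\mu(hm+\phi Q_{12})=0 .
\]

It remains to bound the spectrum of $Q$. By \eqref{eq:rows},
$\alpha b^2=(\tau+\epsilon)/16<0.102$, and $b\ge16$. Thus
\[
\frac m\phi\le\frac{4\alpha b^2}{C(\tau+\epsilon)}\le\frac1{64},\qquad
\frac{\epsilon a}{\mu\phi}\le\frac1{\mu C}\le\frac14,\qquad 6\alpha b<0.04 .
\]
It follows that $|\omega|<0.54$ and $\|w\|^2<0.54^2+0.25+0.54^2<0.84$. Also
$\alpha(1+\|p\|^2)=\alpha(9b^2+3)<0.93$. The eigenvalues of $Q$ lie in
$[\alpha,1.77]$, and $\alpha<2^{-12}$. Hence $\|Q-I\|\le1-\alpha<\delta$, and
Lemma~\ref{lem:trap} applies. \done

\subsection{Proof of Theorem~\ref{thm:step}}
Let $U$ contain all nodes. Use two shared coordinates $i,c$ and one private
coordinate $j_l$ for each node, so that the dimension is $L+2$. Take $i_l=i$ for
all $l$. Let $x^\circ(i)=1$, and let $x^\circ$ equal $-1$ elsewhere. Put
$z_l=\one_i+\one_c+\one_{j_l}$. On the coordinates $(i,c,j_l)$ we then have
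$v_l=(1,1,1-\epsilon_l)$, which gives (T3).

Let $Q_l$ be the identity off these coordinates. On them, let
\[
Q_l=\alpha(I+pp^\top)+\big(3\alpha+\tfrac17\big)ww^\top,\qquad
\alpha=\frac{\epsilon_l}{28},\quad p=(3,-1,-1),\quad w=(1,-2,1).
\]
Then $Q_lz_l=4\alpha\one_i$, so (T1) holds. The $(1,3)$ entry of the block is
$1/7$. Hence
\begin{equation}\label{eq:zero}
(x^\circ-v_l)(i)=0,\qquad (Q_lv_l)(i)=4\alpha-\epsilon_l/7=0 .
\end{equation}
So (T2) holds for every $\mu$. The eigenvalues of the block lie between $\alpha$
and $30\alpha+6/7$, and the latter is at most $2-\alpha$ because $\alpha\le1/28$.
Thus $\|Q_l-I\|\le1-\epsilon_{\min}/28<\delta$, and Lemma~\ref{lem:trap} gives
the first claim.

For the second claim, take the instance that the lemma constructs for $\mu=1$,
and run it with other steps. The first selection does not depend on the step. By
\eqref{eq:zero} and $\zeta(i)=0$, the later proxy $x-v_l+\mu Q_l'v_l$ vanishes at
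$i$ for every $\mu$. Each of its other entries is an affine function of $\mu$
that is nonzero at $\mu=1$. Let $F$ be the finite set of roots of these
functions, over all nodes. Steps outside $F$ produce the same iterates as
$\mu=1$, and these all vanish at $i$. \done

\subsection{Proof of Theorem~\ref{thm:unit}}
For part~1 we follow the argument of \cite{Fou,ZMRC}, using Lemma~\ref{lem:thr}
at both thresholding steps. Let $v=x-\hat x_{l,k-1}$, $T=\tilde T_{l,k}$ and
$z=x-\tilde x_{l,k}$. The proxy is $g=x+(A_l^\top A_l-I)v$. Hence
\[
\|z_{T^c}\|=\|x_{T^c}\|\le\|x-g_T\|\le(1+\theta)\delta\|v\| .
\]
The normal equations give $z_T=((I-A_l^\top A_l)z)_T$, so
$\|z_T\|\le\delta\|z\|$. Therefore
$\|z\|\le(1+\theta)\delta\|v\|/\sqrt{1-\delta^2}$. Averaging does not increase
the largest error over the nodes, and pruning multiplies it by at most
$1+\theta$. This proves part~1. If $\delta<1/\sqrt2$, the contraction factor is
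below one for large $K/s$.

For part~2, index both nodes and trap coordinates by $\mathbb Z_9$. Let
$U=\mathbb Z_9$, $x^\circ=\one$ and $i_l=l$. Define $u$ by
\[
\begin{array}{c|ccccccccc}
j&-3&-2&-1&0&1&2&3&4&5\\ \hline
u(j)&-0.075&-0.16&-0.3&-0.4&0.4&0.3&0.16&0.075&0
\end{array}
\]
These values give, exactly,
\[
\|u\|^2=0.56245<\tfrac{9}{16},\qquad
\sum_ju(j)u(j-1)=2(0.012+0.048+0.12)-0.16=0.2 .
\]
Let $E$ be $\|u\|$ times the Householder reflection that exchanges $\one_0$ and
$-u/\|u\|$. Then $E$ is symmetric, $\|E\|<3/4$, $E\one_0=-u$ and
$Eu=-\|u\|^2\one_0$. Put
\[
Q_0=I+E,\qquad z_0=(\one_0+u)/0.6 .
\]
Obtain $Q_l$ and $z_l$ by shifting all coordinates cyclically by $l$, so that
$z_l(j)=z_0(j-l)$. By symmetry it suffices to check node $0$, where $v_0=z_1$.

We have $z_0(0)=1$, and the other entries of $z_0$ have magnitude at most $2/3$.
Also $Q_0z_0=(1-\|u\|^2)\one_0/0.6$. This is (T1). The entry in (T2) is
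\[
1+(Ez_1)(0)=1-\ip{u}{z_1}=1-\frac{u(1)+\sum_ju(j)u(j-1)}{0.6}=0 .
\]
Finally, $z_0$ has eight nonzero entries and $z_1(5)\ne0=z_0(5)$, which gives
(T3). Lemma~\ref{lem:trap} with $n=9$ completes the proof. \done

\end{document}
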